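# Convex Group Models and Exact Subspace Separation in Radon Cumulative Distribution Transform Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the nearest subspace classifier in Radon Cumulative Distribution Transform (R-CDT) space separates the image classes generated by any convex group of deformations that contains the scalings. The existing guarantee needs two further hypotheses and asserts only that one class misses the subspace of another. We remove both hypotheses. We also show that each class subspace has dimension at most $d+1$ for images on $\mathbb R^d$, contains no image outside its class, and is separated from the other classes by an exact margin. The reason is a rigidity theorem: if a convex group of slice-wise deformations maps a single template density to nonnegative images, then it acts on that template by translations and isotropic scalings. The proof uses a structure theorem for arbitrary convex groups, which also classifies the closed convex groups of increasing homeomorphisms of the line. For fully supported signals and sinograms, where rigidity fails, we determine exactly which closed groups give separation.

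## I. Introduction

In many classification problems, each class consists of deformed copies of one template. The cumulative distribution transform (CDT) [2] and its extension to images, the R-CDT [3], turn certain classes of this kind into convex sets. Shifat-E-Rabbi et al. [1] built a classifier on this fact. It represents each class by the linear span of its transforms and assigns a test image to the nearest span.

A span is much larger than a convex set, so one must show that it does not absorb other classes. This is the main mathematical result of [1] (Lemma IV.3 there). Let a convex group $\mathcal G$ containing the scalings generate disjoint classes $\mathbb S^{(k)}$ from templates $\varphi^{(k)}$. The lemma states that the transformed class $\widehat{\mathbb S}^{(k)}$ misses $\widehat{\mathbb V}^{(p)}=\operatorname{span}\widehat{\mathbb S}^{(p)}$ for $k\ne p$, under two more hypotheses:

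- **(H1)** No deformation outside $\mathcal G$ maps a template into its own class.
- **(H2)** If $h\notin\mathcal G$ is increasing and $0<\alpha<1$, then $\alpha\,\mathrm{id}+(1-\alpha)h\notin\mathcal G$.

Hypothesis (H1) already fails for translations and scalings of a compactly supported template, since a deformation can be altered off the support. Later subspace methods [4], [5] invoke the lemma with its hypotheses.

Related theory falls into two groups. The first concerns convexity. Aldroubi, Li and Rohde [6] proved that a group produces convex CDT classes for all templates exactly when it is convex. They gave infinitely many examples and set the goal of understanding the structure of such groups. They also showed that if the composition property of linear optimal transport is required for all templates in dimension $d\geq2$, only translations and isotropic scalings remain. For the R-CDT, the range of the transform is not convex [7], [8], although it contains nontrivial segments [9].

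The second group changes the features. Normalized R-CDTs [10] and a metric on orbits of whitened R-CDTs [11] give guarantees for affine image classes. They do not address the subspace model for a general convex group.

### Our contributions

- For images, we prove the separation lemma without (H1) and (H2). We strengthen its conclusion to an exact membership test, a dimension bound and a margin formula (Theorem IV.5).
- We determine every image class that a convex group can generate (Theorem IV.4). Unlike the result of [6] on linear optimal transport, this concerns one arbitrary template. It assumes no smoothness, moment bounds or continuity in the angle.
- We describe the closure of every convex group of slice-wise deformations and classify the closed convex groups on the line (Theorem IV.2 and Corollary IV.3). Up to closure, this settles the structure problem of [6].
- For fully supported signals and sinograms, we characterize the closed groups that give separation. In particular, (H2) is not needed for closed groups (Theorem IV.6).

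Section II recalls the transforms and Section III defines the models. Section IV states the results, and Section V tests their hypotheses on examples. Sections VI and VII discuss and conclude. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

A *signal* is an atomless probability measure on $\mathbb R$. An *image* is a probability density on $\mathbb R^d$, $d\ge2$, identified with its measure. We write $f_\#\nu$ for a pushforward and $\nu|_E$ for a restriction. The symbols $\operatorname{span}$ and $\operatorname{aff}$ denote finite linear and affine combinations.

Let $\mathcal H$ be the group of increasing bijections of $\mathbb R$, and $\mathcal T$ its subgroup of $C^1$ diffeomorphisms. For a set $\Theta$ of directions, $\mathcal H^\Theta$ is the group of families $g=(g^\theta)_{\theta\in\Theta}$, with all operations performed separately in each direction. We give it the topology of pointwise convergence. By monotonicity, this is locally uniform convergence in each direction, so $\mathcal H^\Theta$ is a topological group. A bar denotes closure in $\mathcal H^\Theta$.

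### B. The Cumulative Distribution Transform (CDT)

With the uniform reference on $(0,1)$, the CDT of a signal $s$ is the strictly increasing function
$$\widehat s(u)=\inf\{t: s((-\infty,t])\ge u\}.$$
Another reference only reparametrizes $u$.

**Property II-B.1** *(Composition [2])*: For $g\in\mathcal H$, the CDT of $g_\#s$ is $g\circ\widehat s$.

### C. The Radon transform

For a finite measure $\mu$ on $\mathbb R^d$ and a unit vector $\theta$, let $\mathscr R_\theta\mu$ be the pushforward of $\mu$ under $\mathbf x\mapsto\mathbf x\cdot\theta$. It is weakly continuous in $\theta$.

**Property II-C.1** *(Cramér–Wold)*: Finite measures whose projections agree in a dense set of directions are equal. Probability measures $\mu_n$ converge weakly to $\mu$ if $\mathscr R_\theta\mu_n\to\mathscr R_\theta\mu$ weakly for all $\theta$. Both facts follow from characteristic functions [13].

### D. Radon Cumulative Distribution Transform (R-CDT)

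The R-CDT $\widehat s(\cdot,\theta)$ of an image is the CDT of $\mathscr R_\theta s$. Norms and distances are those of $L^2(du\,d\theta)$, with $d\theta$ normalized.

**Property II-D.1** *(Embedding [3])*: For images with finite second moments, $\|\widehat s_1-\widehat s_2\|$ is the sliced Wasserstein distance $SW_2(s_1,s_2)$.

**Property II-D.2** *(Homotheties)*: A homothety $\mathbf x\mapsto a\mathbf x+\mathbf b$, $a>0$, changes $\widehat s$ into $a\widehat s+\mathbf b\cdot\theta$ [3]. A group of homotheties of $\mathbb R^d$, $d\geq1$, that is closed under convex combinations has one of the forms
$$\{\mathbf x\mapsto\mathbf x+\mathbf b:\mathbf b\in B\},\qquad\{\mathbf x\mapsto\mathbf c+a(\mathbf x-\mathbf c)+\mathbf b:a>0,\ \mathbf b\in B\},$$
where $B$ is a linear subspace.

Indeed, its translations form a convex additive group, hence a subspace $B$. Any other element is a dilation about some point $\mathbf c$. Its convex combinations with the identity generate all dilations about $\mathbf c$, and every element differs from one of these by a translation.

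## III. Generative Model and Problem Statement

A subgroup $\mathcal G\subset\mathcal H^\Theta$ is a *convex group* if it is closed under convex combinations. Its closure is again a convex group. It *contains the scalings* if it contains the family $g^\theta(t)=at$ for each $a>0$. In that case $0\in\operatorname{aff}\mathcal G$, so $\operatorname{aff}\mathcal G=\operatorname{span}\mathcal G$.

**Definition III.1** (Signal and sinogram model). A *sinogram* is a family $\varphi=(\varphi_\theta)_{\theta\in\Theta}$ of signals, transformed slice by slice. Its class, transformed class and class subspace are
$$\mathbb S=\{(g^\theta_\#\varphi_\theta)_\theta:g\in\mathcal G\},\qquad\widehat{\mathbb S}=\{g\circ\widehat\varphi:g\in\mathcal G\},\qquad\widehat{\mathbb V}=\operatorname{span}\widehat{\mathbb S}.$$
Signals are the case of a single direction.

**Definition III.2** (Image model). Let $\Theta$ be the unit sphere and $\varphi$ an image. The group $\mathcal G$ is *admissible* for $\varphi$ if each $g\in\mathcal G$ has a probability measure $\mu_g$ with
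$$\mathscr R_\theta\mu_g=g^\theta_\#\mathscr R_\theta\varphi\quad\text{for all }\theta.\tag{1}$$
The class is $\mathbb S=\{\mu_g:g\in\mathcal G\}$, with $\widehat{\mathbb S}$ and $\widehat{\mathbb V}$ as above.

This includes the image model of [1]. The density $g'\,(\varphi\circ g)$ used there is the pushforward by $g^{-1}$, which gives the same class for a group. A family indexed by a half circle extends by $g^{-\theta}(t)=-g^\theta(-t)$. Admissibility holds whenever the members of the class are images. If the inverse Radon transform is read formally, so that members need not be images, Definition III.1 applies instead.

**Definition III.3** (Separation problem). Given disjoint classes $\mathbb S^{(k)}$ generated by $\mathcal G$, decide whether
$$\arg\min_p\operatorname{dist}(\widehat s,\widehat{\mathbb V}^{(p)})\tag{2}$$
returns $k$ for every $s\in\mathbb S^{(k)}$, and find the margin.

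## IV. Proposed Solution

We begin with an arbitrary convex group $\mathcal G\subset\mathcal H^\Theta$. It acts on $X=\mathbb R\times\Theta$ by $(t,\theta)\mapsto(g^\theta(t),\theta)$. When the direction is understood, we identify a point with its real coordinate.

**Definition IV.1.** A point of $X$ is *fixed* if every $g\in\mathcal G$ fixes it. A *cell* is a maximal open interval of non-fixed points in one direction. A cell is *rigid* if every $g\in\mathcal G$ is affine on it, and *flexible* otherwise. A *link* is an affine bijection $\ell:I\to J$ between cells such that $\ell\circ g=g\circ\ell$ on $I$ for all $g\in\mathcal G$.

Inverses and composites of links are links, and linked cells have the same type. Each $g$ maps each cell onto itself. A rigid cell is therefore either a whole line, or a half-line on which $\mathcal G$ acts by dilations about the endpoint.

**Theorem IV.2** (Structure). *Let $\mathcal G\subset\mathcal H^\Theta$ be a convex group and $h\in\mathcal H^\Theta$. The following are equivalent.*

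*(a) $h\in\overline{\mathcal G}$.*

*(b) On each finite subset of $X$, $h$ agrees with an element of $\operatorname{aff}\mathcal G$.*

*(c) The map $h$ fixes all fixed points and commutes with all links between flexible cells. On each finite union of rigid cells it agrees with an element of $\operatorname{aff}\mathcal G$.*

*(d) On each finite subset of $X$, $h$ agrees with an element of $\mathcal G$.*

*Proof.* See Appendix A. ∎

Let $F\subset\mathbb R$ be closed, and let $\mathcal L$ be any set of affine bijections between components of $\mathbb R\setminus F$. Write $C(F,\mathcal L)$ for the set of $h\in\mathcal H$ that fix $F$ pointwise and commute with every member of $\mathcal L$.

**Corollary IV.3** (Classification on the line). *The closed convex subgroups of $\mathcal H$ are exactly the group of increasing affine maps and the groups $C(F,\mathcal L)$.*

*Proof.* See Appendix B. ∎

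The list includes the odd maps and the maps with $h(t+1)=h(t)+1$. For images, very little of this variety survives.

**Theorem IV.4** (Rigidity). *Let $\varphi$ be any image on $\mathbb R^d$, $d\ge2$, and let $\mathcal G$ be a convex group admissible for $\varphi$. Then there is a linear subspace $B\subset\mathbb R^d$ such that either*
$$\widehat{\mathbb S}=\{\widehat\varphi+\mathbf b\cdot\theta:\mathbf b\in B\},\tag{3}$$
*or, for some $\mathbf c\in\mathbb R^d$,*
$$\widehat{\mathbb S}=\{a(\widehat\varphi-\mathbf c\cdot\theta)+(\mathbf c+\mathbf b)\cdot\theta:a>0,\ \mathbf b\in B\}.\tag{4}$$
*The subspace $B$ is the same for all templates for which $\mathcal G$ is admissible. If $\mathcal G$ contains the scalings, then (4) holds with $\mathbf c=0$.*

*Proof.* See Appendix C. ∎

We can now prove the main result. For an image $s$ with finite second moment and mean $\mathbf m_s$, put $\widehat s^{\,\circ}=\widehat s-\mathbf m_s\cdot\theta$ and
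$$\sigma(s)^2=\|\widehat s^{\,\circ}\|^2=\frac1d\int|\mathbf x-\mathbf m_s|^2s(\mathbf x)\,d\mathbf x.$$

**Theorem IV.5** (Separation of image classes). *Consider images with finite second moments. Let $\mathcal G$ be a convex group that contains the scalings and is admissible for the templates $\varphi^{(k)}$. Suppose that the classes $\mathbb S^{(k)}$ are pairwise disjoint.*

*(i) We have $\dim\widehat{\mathbb V}^{(p)}\le d+1$. For every image $s$,*
$$\operatorname{dist}(\widehat s,\widehat{\mathbb V}^{(p)})=0\iff s\in\mathbb S^{(p)}.$$

*(ii) For $k\neq p$ there is $\delta_{kp}>0$ such that*
$$\operatorname{dist}(\widehat s,\widehat{\mathbb V}^{(p)})=\delta_{kp}\,\sigma(s)\quad\text{for all }s\in\mathbb S^{(k)}.$$

*(iii) If $\mathcal G$ also contains all translations $g^\theta(t)=t+\mathbf b\cdot\theta$, then every image $s$ satisfies*
$$\operatorname{dist}(\widehat s,\widehat{\mathbb V}^{(p)})=\min_{s'\in\mathbb S^{(p)}}SW_2(s,s').$$

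*Without the assumption on scalings, (i) holds with $\operatorname{aff}\widehat{\mathbb S}^{(p)}$ in place of $\widehat{\mathbb V}^{(p)}$.*

*Proof.* (i) The set (3) is its own affine hull. The affine hull of (4) is obtained by allowing all $a\in\mathbb R$. Both hulls have dimension at most $d+1$ and are therefore closed. The transform of an image is strictly increasing in $u$, which forces $a>0$. So an image whose transform lies in the hull belongs to the class, by Property II-C.1. When $\mathcal G$ contains the scalings, the hull equals the span.

(ii) Write $\widehat s=a\widehat\varphi^{(k)}+\mathbf b\cdot\theta$ with $a>0$ and $\mathbf b\in B$. Since $B$ is common to all classes, $\mathbf b\cdot\theta\in\widehat{\mathbb V}^{(p)}$. Also $\sigma(s)=a\sigma(\varphi^{(k)})$. The formula thus holds with
$$\delta_{kp}=\operatorname{dist}(\widehat\varphi^{(k)},\widehat{\mathbb V}^{(p)})/\sigma(\varphi^{(k)}),$$
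which is positive by (i).

(iii) Put $\varphi=\varphi^{(p)}$. Centered transforms have mean zero in $u$, so they are orthogonal to every $\mathbf b\cdot\theta$. The projection of $\widehat s$ onto $\widehat{\mathbb V}^{(p)}$ is therefore $a\widehat\varphi^{\,\circ}+\mathbf m_s\cdot\theta$, where
$$a\,\sigma(\varphi)^2=\langle\widehat s^{\,\circ},\widehat\varphi^{\,\circ}\rangle=\frac12\iiint\big(\widehat s(u,\theta)-\widehat s(v,\theta)\big)\big(\widehat\varphi(u,\theta)-\widehat\varphi(v,\theta)\big)\,du\,dv\,d\theta>0.$$
Hence the projection lies in $\widehat{\mathbb S}^{(p)}$, and Property II-D.1 applies. ∎

Signal and sinogram classes can be infinite dimensional. Call a sinogram *full* if every slice has support $\mathbb R$. If $s$ and $\varphi$ are full, then $\widehat s=h_s\circ\widehat\varphi$ for a unique $h_s\in\mathcal H^\Theta$. In the next theorem, equalities hold in every direction, and $L^2$ is formed with any probability measure on $\Theta$. Let $\mathcal H_0=\{h\in\mathcal H:h(0)=0\}$.

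**Theorem IV.6** (Separation of signal and sinogram classes). *Let the template $\varphi$ be full, and let $s$ range over full sinograms.*

*(i) Let $\mathcal G$ be any convex group with $\widehat{\mathbb S}\subset L^2$. If $\widehat s\in\operatorname{aff}\widehat{\mathbb S}$, then $\widehat s$ is an $L^2$ limit of elements of $\widehat{\mathbb S}$.*

*(ii) Let $\mathcal G$ be a closed subgroup of $\mathcal H^\Theta$. The implication $\widehat s\in\operatorname{aff}\widehat{\mathbb S}\Rightarrow s\in\mathbb S$ holds if and only if $\mathcal G$ is convex. The implication $\widehat s\in\widehat{\mathbb V}\Rightarrow s\in\mathbb S$ holds if and only if $\mathcal G$ is convex and contains the scalings.*

*(iii) Statement (ii) also holds for subgroups closed in $\mathcal T^\Theta$ under local $C^1$ convergence in each direction, when all slices are required to have positive continuous densities.*

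*(iv) Let $\varphi$ be a signal with positive density, and let $\mathcal G\subset\mathcal H$ be a convex group containing the scalings. If $\overline{\mathcal G}\ne\mathcal H_0$, then $\operatorname{dist}(\widehat s,\widehat{\mathbb V}\cap L^2)>0$ whenever $\widehat s\in L^2$ and $h_s\notin\overline{\mathcal G}$. For $\mathcal G=\mathcal H_0$ and for $\mathcal G=\mathcal H_0\cap\mathcal T$, the space $\widehat{\mathbb V}\cap L^2$ is dense in $L^2$.*

*Proof.* See Appendix D. ∎

### A. Training algorithm

The algorithm of [1] spans the transformed training images. In the setting of Theorem IV.5, these are $a_j\widehat\varphi^{(k)}+\mathbf b_j\cdot\theta$. They span $\widehat{\mathbb V}^{(k)}$ as soon as the vectors $(a_j,\mathbf b_j)$ span $\mathbb R\times B$. If these parameters are drawn independently from any density on $(0,\infty)\times B$, then $1+\dim B\le d+1$ samples almost surely recover the subspace exactly. When $B=\mathbb R^d$, one sample together with the translation spanning set $\{\theta_1,\dots,\theta_d\}$ of [1] is enough.

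### B. Testing algorithm

Distance to a subspace is $1$-Lipschitz. By Theorem IV.5(ii), rule (2) returns $k$ for every image $s$ for which some $s_0\in\mathbb S^{(k)}$ satisfies
$$SW_2(s,s_0)<\tfrac12\,\sigma(s_0)\min_{p\ne k}\delta_{kp}.$$

## V. Examples

The first three examples concern the hypotheses of Theorem IV.4. The last concerns those of Theorem IV.6.

**Example 1** (Inverses are needed). The image $\varphi(\mathbf x)=(2\pi)^{-1}(1-|\mathbf x|^2)^{-1/2}$ on the unit disc has uniform projections on $[-1,1]$. Apply the same $g$ in every direction, where $g\in\mathcal T$ is odd and convex on $[0,\infty)$. These maps form a convex semigroup containing the scalings. The deformed projection has an even density that is nonincreasing in $|t|$, so it is a mixture of uniform laws on intervals $[-a,a]$. The same mixture of dilates of $\varphi$ satisfies (1). This gives an infinite dimensional image class that is convex in transform space. Compare the geodesics constructed in [9].

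**Example 2** (Nonnegativity is needed). Take a standard Gaussian template. Apply in every direction the convex group of odd smooth diffeomorphisms that equal the identity outside a compact set. Each deformed slice is an even Schwartz function. By the Fourier slice theorem, it is the projection of a radial Schwartz function, which may change sign. So the linear range conditions for the Radon transform do not imply rigidity.

**Example 3** (Singular templates can be flexible). Let the template be carried by the first coordinate axis. For $f\in\mathcal H$, put $g^\theta(t)=\theta_1f(t/\theta_1)$, with $g^\theta=\mathrm{id}$ if $\theta_1=0$. These families form a convex group satisfying (1), which deforms the axis by an arbitrary $f$.

**Example 4** (Closedness and full support are needed). The maps in $\mathcal T$ whose derivatives are bounded above and away from zero form a convex group containing the scalings. It contains $(\mathrm{id}+\operatorname{arsinh})/2$ but not $\operatorname{arsinh}$. Thus $\operatorname{arsinh}\circ\,\widehat\varphi\in\widehat{\mathbb V}\setminus\widehat{\mathbb S}$ for every full signal $\varphi$. For the closed group $\mathcal H_0$, the uniform laws on $[1,2]$ and $[-2,-1]$ generate disjoint classes. Yet the transform of the second lies in the subspace of the first, because $t-3=4t-3(t+1)$ and the map $t+1$ on $[1,2]$ extends to an element of $\mathcal H_0$.

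## VI. Discussion

### What convex groups can model

Groups with common fixed points are offered in [1] as examples beyond translation and scaling. For signals they do give larger classes. However, by Theorem IV.6(iv), $\mathcal H_0$ is the one closed convex group containing the scalings for which distance to the subspace fails to test membership. For images, Theorem IV.4 shows that such groups either act on the template by homotheties or leave the set of images. An explanation of the accuracy reported in [1] on nonrigidly deformed data must therefore use a different model. Convex sets without inverses, as in Example 1, are one candidate.

### Limitations

Rigidity uses consistency in all directions. It fails if only the two coordinate directions are constrained, as the maps $(x_1,x_2)\mapsto(f_1(x_1),f_2(x_2))$ show. Theorems IV.2 and IV.6 still apply to such finite sets of angles. Rotations and shears permute the directions, and their classes are treated by other methods in [4], [10], [11].

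## VII. Conclusions

For images, the convex group assumption alone ensures that the affine hull of a transformed class contains no other image. If the group contains the scalings, the nearest subspace rule is exact, has a scale-invariant margin, and needs at most $d+1$ samples in general position per class. For fully supported signals and sinograms generated by a closed group, convexity together with the scalings is necessary and sufficient for subspace separation.

## Appendix A: Proof of Theorem IV.2

For a tuple $x=(x_1,\dots,x_n)$ of distinct points of $X$, put
$$O(x)=\{g(x):g\in\mathcal G\}\subset\mathbb R^n,\qquad W(x)=\operatorname{span}\{g(x)-x:g\in\mathcal G\}.$$
The orbit $O(x)$ is convex, with affine hull $x+W(x)$.

*Claim (1): $O(x)$ is open in $x+W(x)$. Each cell is a single orbit.*

The relative interior $U$ of $O(x)$ is nonempty. Each $g\in\mathcal G$ maps $U$ continuously and injectively into $O(x)$. By Brouwer's invariance of domain, $g(U)$ is open in $x+W(x)$. These sets cover $O(x)$. For $n=1$, it follows that the orbits partition a cell into open sets, so there is only one.

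*Claim (2): Let $x^{\rm r}$ be the subtuple of points in rigid cells. A vector $v$ lies in $W(x)$ if and only if*

1. *$v_i=0$ whenever $x_i$ is fixed;*
2. *$v_j=\ell'v_i$ whenever $x_j=\ell(x_i)$ for a link $\ell$ between flexible cells, where $\ell'$ is its slope;*
3. *the corresponding subvector $v^{\rm r}$ lies in $W(x^{\rm r})$.*

The conditions hold for each $g(x)-x$, so they are necessary. For sufficiency, recall that a subspace of $\mathbb R^n$ is spanned by its nonzero vectors of minimal support. It is thus enough to show that conditions 1–3 imply $c\cdot v=0$ for every such $c\in W(x)^\perp$. Relabel so that $c$ has support $\{1,\dots,m\}$.

If $m=1$, then $x_1$ is fixed and condition 1 applies. If $m\ge2$, minimality shows that none of $x_1,\dots,x_m$ is fixed.

If $m=2$, the affine map $\ell(t)=x_2-(c_1/c_2)(t-x_1)$ satisfies $\ell(g(x_1))=g(x_2)$ for all $g\in\mathcal G$. By Claim (1), it maps the cell of $x_1$ onto the cell of $x_2$ and commutes with $\mathcal G$. It is a link, so condition 2 or condition 3 applies.

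Let $m\ge3$. By minimality, $(c_1,\dots,c_m)$ spans $W(x_1,\dots,x_m)^\perp$. By Claim (1), the orbit of this subtuple contains $(x_i+t_i/c_i)_{i\le m}$ for all small $t_i$ with $\sum t_i=0$. Fix $g\in\mathcal G$ and put
$$f_i(t)=c_i\big(g(x_i+t/c_i)-g(x_i)\big).$$
Since $g$ preserves the orbit,
$$f_1(t)+f_2(t')+f_3(-t-t')=0$$
for small $t,t'$. Setting one variable to zero gives $f_1(t)=f_2(t)=-f_3(-t)$. So $f_1$ is continuous and additive near $0$, hence linear near $0$. Every $g\in\mathcal G$ is therefore affine near $x_1$.

For $g_0\in\mathcal G$, the identity $g=(g\circ g_0)\circ g_0^{-1}$ now shows that $g$ is affine near $g_0(x_1)$. By Claim (1), the cell of $x_1$ is rigid. The same holds for $x_2,\dots,x_m$, and condition 3 applies.

*Claim (3): If $h$ satisfies (c), then $h(x)-x\in W(x)$ and $W(h(x))=W(x)$.*

The first assertion follows from Claim (2). For the second, note that $h$ fixes the fixed points and so maps each cell onto itself. For a link between flexible cells, $x_j=\ell(x_i)$ holds exactly when $h(x_j)=\ell(h(x_i))$. Conditions 1 and 2 are thus the same for $x$ and $h(x)$.

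Let $Z$ be the union of the rigid cells that meet $x$, and let
$$L=\operatorname{span}\{(g-\mathrm{id})|_Z:g\in\mathcal G\}.$$
This space is finite dimensional. On $Z$, write $h=\sum\alpha_jg_j$ with $g_j\in\mathcal G$ and $\sum\alpha_j=1$. Each $g\in\mathcal G$ is affine on each cell of $Z$, so on $Z$
$$(g-\mathrm{id})\circ h=\sum_j\alpha_j(g\circ g_j-g_j)\in L.$$
The linear map $w\mapsto w\circ h$ of $L$ into itself is injective, because $h(Z)=Z$. It is therefore onto. Evaluating at $x^{\rm r}$ gives $W(h(x^{\rm r}))=W(x^{\rm r})$, so condition 3 is also unchanged.

*Proof of the equivalences.* Clearly (d) implies (a). Also (a) implies (b), since affine subspaces of $\mathbb R^n$ are closed.

Assume (b). One-point sets show that $h$ fixes the fixed points. Pairs $\{t,\ell(t)\}$ show that $h$ commutes with links, since links are affine. Triples show that $h$ is affine on each rigid cell. Choosing two points in each of finitely many rigid cells gives the last part of (c).

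Assume (c) and fix a tuple $x$. For $0\le\tau\le1$, the map $h_\tau=(1-\tau)\,\mathrm{id}+\tau h$ also satisfies (c). By Claims (1) and (3), all the orbits $O(h_\tau(x))$ are open in the same affine space $x+W(x)$. They cover the segment from $x$ to $h(x)$, and any two are equal or disjoint. By connectedness they coincide. Hence $h(x)\in O(x)$, which is (d). ∎

## Appendix B: Proof of Corollary IV.3

The conditions defining the listed groups are preserved by composition, inversion, convex combination and pointwise limits.

Conversely, let $\mathcal G$ be a closed convex group. Suppose first that $\mathbb R$ is a rigid cell. Then $\mathcal G$ is a transitive convex group of affine maps. By Property II-D.2, it is the affine group or the translation group. The latter is $C(\varnothing,\{\text{all translations}\})$.

Otherwise, let $F$ be the fixed set and $\mathcal L$ the set of all links. Clearly $\mathcal G\subset C(F,\mathcal L)$. Let $h\in C(F,\mathcal L)$. To apply Theorem IV.2(c), we need only examine the rigid cells, which are at most two half-lines. On each, all dilations about the endpoint are links. Since $h$ commutes with them, it is itself such a dilation.

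If there is one rigid cell, or two linked ones, choose $g\in\mathcal G$ that agrees with $h$ at one point of a rigid cell. Then $g=h$ on all rigid cells. If there are two unlinked rigid cells, choose one point in each, say $x_1$ and $x_2$. The case $m=2$ of Claim (2) in Appendix A shows that $W(x_1,x_2)=\mathbb R^2$. So an element of $\operatorname{aff}\mathcal G$ agrees with $h$ at both points, and hence on both cells. In all cases $h\in\overline{\mathcal G}=\mathcal G$. ∎

## Appendix C: Proof of Theorem IV.4

Write $\nu_\theta=\mathscr R_\theta\varphi$, which is absolutely continuous for every $\theta$. The *mass* of a cell in direction $\theta$ is its $\nu_\theta$-measure. Call a family $h=(h^\theta)$ of Borel maps *realizable* if some probability measure $\mu_h$ satisfies (1) with $h$ in place of $g$.

In Claims (1)–(4) we take $d=2$, and "generic $\theta$" means all but countably many $\theta$. The plan is to collapse parts of each projection to points and to study the atoms that this creates in the plane.

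*Claim (1): Suppose that for each finite set $\Theta_0$ of directions there are realizable $h_n$ with $h_n^\theta\to h^\theta$ $\nu_\theta$-almost everywhere for all $\theta\in\Theta_0$. Then $h$ is realizable. In particular, every $h\in\overline{\mathcal G}$ is realizable.*

Let $\Theta_0$ contain the two coordinate directions. Let $M(\Theta_0)$ be the set of probability measures with projections $h^\theta_\#\nu_\theta$ for $\theta\in\Theta_0$. It is weakly closed and tight, so it is compact by Prokhorov's theorem. The measures $\mu_{h_n}$ have convergent coordinate marginals. They are therefore tight, and any subsequential limit lies in $M(\Theta_0)$.

The compact sets $M(\Theta_0)$ thus have the finite intersection property, and a common element realizes $h$. If $h\in\overline{\mathcal G}$, use Theorem IV.2(d) to choose $h_n\in\mathcal G$ equal to $h$ at the first $n$ rationals in each direction of $\Theta_0$. Monotonicity and the continuity of $h^\theta$ give convergence everywhere.

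*Claim (2): Let $h$ be realizable. Suppose that each $h^\theta$ is the identity outside a Borel set $E_\theta$ and takes countably many values on $E_\theta$. Write $\mu_h=\rho+\beta$, with $\rho$ purely atomic and $\beta$ atomless. Then, for generic $\theta$,*
$$\mathscr R_\theta\rho=h^\theta_\#(\nu_\theta|_{E_\theta}),\qquad\mathscr R_\theta\beta=\nu_\theta|_{\mathbb R\setminus E_\theta}.\tag{5}$$
*If $\nu_\theta(E_\theta)>0$ for at least one $\theta$, then $\rho\ne0$.*

Distinct lines meet in $\beta$-null sets, so only countably many lines have positive $\beta$-measure. Hence $\mathscr R_\theta\beta$ is atomless for generic $\theta$. Comparing atomic and atomless parts in (1) gives (5).

If $\rho=0$, then (5) gives $\mathscr R_\theta\mu_h=\nu_\theta$ for generic $\theta$, so $\mu_h=\varphi$. Every projection of $\mu_h$ is then atomless, which forces $\nu_\theta(E_\theta)=0$ for every $\theta$.

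*Claim (3): Every flexible cell has mass zero.*

Suppose that a flexible cell $I$ has positive mass. Let $\Lambda$ be the group of links from $I$ to itself. A link in $\Lambda$ that fixes a point of $I$ fixes its whole orbit, and so is the identity. Hence $\Lambda$ is trivial if $I$ is bounded, consists of dilations about the endpoint if $I$ is a half-line, and consists of translations if $I$ is a line.

In the last two cases, $\Lambda$ is a closed subgroup of a one-parameter group. If it were the whole group, every map commuting with it would be affine, and $I$ would be rigid. So $\Lambda$ is discrete.

We can therefore choose a compact interval $K\subset I$ of positive mass whose images under $\Lambda$ are pairwise disjoint. Two links from $I$ to the same cell differ by an element of $\Lambda$. Thus the intervals $\ell(K)$ are pairwise disjoint as $\ell$ ranges over all links with domain $I$. Only countably many lie in a given direction $\theta$. Let $E_\theta(K)$ be their union, and put
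$$A_\theta(K)=\{\mathbf x:\mathbf x\cdot\theta\in E_\theta(K)\}.$$

For a nondecreasing $f:K\to K$, let $h_f$ equal $\ell\circ f\circ\ell^{-1}$ on each $\ell(K)$ and the identity elsewhere. If $f$ is a homeomorphism, then $h_f\in\mathcal H^\Theta$. It is the identity on fixed points and rigid cells. It commutes with all links, because composites and inverses of links are links. By Theorem IV.2, $h_f\in\overline{\mathcal G}$.

Divide $K$ into $2^n$ equal intervals, and let $f_n$ send each to its left endpoint. This map is an almost everywhere limit of increasing homeomorphisms of $K$. By Claim (1), $h_{f_n}$ is realized by a measure $\mu_n$. Apply Claim (2) with $E_\theta=E_\theta(K)$. By (5) and Property II-C.1, the atomless part $\beta$ of $\mu_n$ does not depend on $n$. Its total mass is less than $1$, because $K$ has positive mass.

Since $h_{f_n}\to\mathrm{id}$ pointwise, $\mu_n\to\varphi$ weakly. As $\beta\le\mu_n$ for all $n$, we get $\beta\le\varphi$. For generic $\theta$, (5) says that $\beta$ vanishes on $A_\theta(K)$ and has total mass $1-\varphi(A_\theta(K))$. Therefore
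$$\varphi|_{A_\theta(K)}=\varphi-\beta.$$
So, up to $\varphi$-null sets, $A_\theta(K)$ is the same set for all generic $\theta$, and it has positive measure.

The same argument shows that $A_\theta(K')$ is independent of generic $\theta$, up to $\varphi$-null sets, for each closed dyadic subinterval $K'$ of $K$. Choose linearly independent directions $\theta,\eta$ outside all these countably many exceptional sets. For $\varphi$-almost every $\mathbf x\in A_\theta(K)$, we can write uniquely
$$\mathbf x\cdot\theta=\ell_1(z_1),\qquad\mathbf x\cdot\eta=\ell_2(z_2),$$
with links $\ell_1,\ell_2$ and points $z_1,z_2\in K$. Moreover, $z_1$ and $z_2$ belong to the same dyadic subintervals, so $z_1=z_2$.

For each of the countably many pairs $(\ell_1,\ell_2)$, such points $\mathbf x$ lie on a segment. A countable union of segments thus has positive $\varphi$-measure. This is impossible for a density.

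*Claim (4): For each $g\in\mathcal G$, the measure $\mu_g$ is the pushforward of $\varphi$ by a homothety.*

Each direction has countably many cells. By Claim (3), $\nu_\theta$ is carried by fixed points and rigid cells. There are two cases.

*Case 1: $g$ has slope $1$ on every rigid cell of positive mass.* Then each $g^\theta$ is either a translation of the whole line or the identity $\nu_\theta$-almost everywhere. The $n$th iterate $g^{\circ n}$ therefore equals $t+nb(\theta)$ $\nu_\theta$-almost everywhere, for some number $b(\theta)$. The families $g^{\circ n}/n$ are realizable, by rescaling, and converge to the constants $b(\theta)$.

By Claim (1), some probability measure has projections $\delta_{b(\theta)}$. It must be a point mass $\delta_{\mathbf b}$. So $b(\theta)=\mathbf b\cdot\theta$, and $\mu_g$ is a translate of $\varphi$.

*Case 2: $g$ has slope $\lambda\ne1$ on some rigid cell of positive mass.* Let $E_\theta$ be the union of the rigid cells in direction $\theta$ on which $g$ has slope $\lambda$. On such a cell $J$, write $g(t)=c_J+\lambda(t-c_J)$. If $J$ is a half-line, then $c_J$ is its endpoint. For $\varepsilon\ge0$, let $h_\varepsilon(t)=c_J+\varepsilon(t-c_J)$ on these cells, and let $h_\varepsilon$ be the identity elsewhere.

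We check that $h_\varepsilon\in\overline{\mathcal G}$ for $\varepsilon>0$. Given finitely many rigid cells, choose a polynomial $P(z)=\sum p_jz^j$ with
$$P(1)=1,\qquad P'(1)=0,\qquad P(\lambda)=\varepsilon,$$
and with $P(a)=1$ for every other slope $a$ of $g$ on these cells. Consider the affine combination $\sum p_jg^{\circ j}$. Where $g(t)=c+a(t-c)$, it equals $c+P(a)(t-c)$. Where $g(t)=t+b$, it equals $t+P'(1)b$. It thus agrees with $h_\varepsilon$ on the given cells, and Theorem IV.2(c) applies.

By Claim (1), $h_0$ is realizable. By Claim (2), $\mu_{h_0}=\rho+\beta$ with $\rho\ne0$. Let $\mathbf z$ be an atom of $\rho$. For generic $\theta$, (5) gives $\mathbf z\cdot\theta=c_J$ for some cell $J\subset E_\theta$. So $\beta$ vanishes on at least one of the two open half-planes bounded by the line $(\mathbf x-\mathbf z)\cdot\theta=0$.

Two points that are not collinear with $\mathbf z$ are strictly separated by this line for a nonempty open set of $\theta$. Hence $\beta$ is supported on one line through $\mathbf z$. But $\mathscr R_\theta\beta\le\nu_\theta$ holds for generic $\theta$, and by weak continuity for all $\theta$. Taking $\theta$ normal to the supporting line gives $\beta=0$. Thus $\nu_\theta(E_\theta)=1$ for generic $\theta$.

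Suppose that $\rho$ has a second atom $\mathbf z'$. Let $\mathbf y$ be any point off the line through $\mathbf z$ and $\mathbf z'$. Choose a generic $\theta$ with
$$\mathbf z\cdot\theta<\mathbf y\cdot\theta<\mathbf z'\cdot\theta.$$
Then $E_\theta$ contains two disjoint cells with centers $\mathbf z\cdot\theta$ and $\mathbf z'\cdot\theta$. They must be $(-\infty,\mathbf z\cdot\theta)$ and $(\mathbf z'\cdot\theta,\infty)$, and there is no other rigid cell in this direction. The open strip between them is $\varphi$-null, so $\mathbf y\notin\operatorname{supp}\varphi$. This puts the support of $\varphi$ on a line, a contradiction.

Hence $\rho=\delta_{\mathbf z}$. For generic $\theta$, it follows that
$$g^\theta(t)=\mathbf z\cdot\theta+\lambda(t-\mathbf z\cdot\theta)\quad\nu_\theta\text{-almost everywhere}.$$
By Property II-C.1, $\mu_g$ is the dilate of $\varphi$ about $\mathbf z$ with ratio $\lambda$.

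*Completion of the proof.* Let $d\ge2$ be arbitrary, and let $\Pi$ be a plane through the origin. The restriction of $\mathcal G$ to the directions in $\Pi$ is a convex group, admissible for the marginal density of $\varphi$ on $\Pi$. Cells and their types depend on only one direction, so Claim (3) holds in all directions.

By Claim (4) and Property II-B.1, each $g^\theta$ has the form $a(\theta)t+b(\theta)$ on $\operatorname{supp}\nu_\theta$. The coefficients are unique, since this support is infinite. On each plane, $a$ is constant and the homogeneous extension of $b$ is linear. Any two vectors lie in a plane, so
$$g^\theta(t)=a_gt+\mathbf b_g\cdot\theta\quad\text{on }\operatorname{supp}\nu_\theta,\text{ for all }\theta.\tag{6}$$

Let $Y_\theta$ be the union of $\operatorname{supp}\nu_\theta$ and the cells of positive mass in direction $\theta$. These cells are rigid, so (6) holds on $Y_\theta$. The remaining points of $Y_\theta$ are fixed, so $Y_\theta$ is invariant under $\mathcal G$. Therefore the map sending $g$ to the homothety $\mathbf x\mapsto a_g\mathbf x+\mathbf b_g$ preserves compositions as well as convex combinations. Property II-D.2 now gives (3) or (4). If $\mathcal G$ contains the scalings, we may take $\mathbf c=0$.

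Finally, suppose that $g$ translates $\varphi$ by $\mathbf b\ne0$, and let $\mathbf b\cdot\theta\ne0$. Then $g^\theta$ is a nonzero translation on $Y_\theta$. So $Y_\theta$ contains no fixed point and no half-line cell, and hence $Y_\theta=\mathbb R$. These directions are dense. By Property II-C.1, $g$ translates every other admissible template by $\mathbf b$. Thus $B$ does not depend on the template. ∎

## Appendix D: Proof of Theorem IV.6

Since $\varphi$ is full, $\widehat s\in\operatorname{aff}\widehat{\mathbb S}$ means $h_s\in\operatorname{aff}\mathcal G$, and $s\in\mathbb S$ means $h_s\in\mathcal G$.

Let $\mathcal G$ be convex and $h=h_s\in\operatorname{aff}\mathcal G$. Collecting positive and negative coefficients gives $g_1=(1-\alpha)g_0+\alpha h$ for some $g_0,g_1\in\mathcal G$ and $0<\alpha<1$. Put $\psi=h\circ g_0^{-1}$, so that
$$\gamma=(1-\alpha)\,\mathrm{id}+\alpha\psi=g_1\circ g_0^{-1}\in\mathcal G.$$
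Define
$$f_0=\mathrm{id},\qquad f_{n+1}=\gamma^{-1}\circ\big((1-\alpha)f_n+\alpha\,\mathrm{id}\big).\tag{7}$$
This is the proximal point iteration [12] for inverting $\psi$. It uses only group operations and convex combinations, so every $f_n$ lies in $\mathcal G$.

Fix a direction and a point $y$, and let $z=\psi^{-1}(y)$. The map $T(t)=\gamma^{-1}((1-\alpha)t+\alpha y)$ is continuous and increasing. It fixes $z$, and satisfies $T(t)>t$ for $t<z$ and $T(t)<t$ for $t>z$. Hence $f_n(y)=T^{\circ n}(y)$ moves monotonically from $y$ to $z$. Inverting, we find that $f_n^{-1}\to\psi$ pointwise, with $f_n^{-1}$ between $\mathrm{id}$ and $\psi$. Thus $f_n^{-1}\circ g_0\in\mathcal G$ converges to $h$ and stays between $g_0$ and $h$.

*(i)* This follows by dominated convergence.

*(ii)* If $\mathcal G$ is closed and convex, the convergence above gives $h\in\mathcal G$. If it also contains the scalings, then $\widehat{\mathbb V}=\operatorname{aff}\widehat{\mathbb S}$.

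Conversely, a convex combination $h$ of elements of $\mathcal G$ maps $\varphi$ to a full sinogram whose transform lies in $\operatorname{aff}\widehat{\mathbb S}$. Either implication forces $h\in\mathcal G$. The second implication, applied to $a\widehat\varphi$, also puts the scalings in $\mathcal G$.

*(iii)* Now $h$ and $\psi$ belong to $\mathcal T^\Theta$. Differentiating (7) gives
$$f_{n+1}'=q_nf_n'+\frac{1-q_n}{\psi'\circ f_{n+1}},\qquad q_n=\frac{1-\alpha}{1-\alpha+\alpha\,\psi'\circ f_{n+1}}.$$
On a compact interval, $f_n\to\psi^{-1}$ uniformly. So $0\le q_n\le q$ for a constant $q<1$, and $1/(\psi'\circ f_{n+1})\to(\psi^{-1})'$ uniformly. The errors $e_n=\sup|f_n'-(\psi^{-1})'|$ on this interval satisfy $e_{n+1}\le qe_n+o(1)$, and therefore tend to zero. Closedness gives $\psi^{-1}\in\mathcal G$, and so $h\in\mathcal G$. The converse is proved as in (ii).

*(iv)* Suppose that the distance is zero. Then there are $w_n\in\operatorname{span}\mathcal G$ with $w_n\to h_s$ in $L^2(\varphi)$. Since $\varphi>0$, a subsequence converges Lebesgue almost everywhere. Apply Corollary IV.3 to $\overline{\mathcal G}$. If it is the affine group, then $h_s$ is affine and lies in $\overline{\mathcal G}$.

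Otherwise $\overline{\mathcal G}=C(F,\mathcal L)$. The scalings force $F\subset\{0\}$, and force each $\ell\in\mathcal L$ to have the form $t\mapsto\lambda t$. If no such $\lambda$ differs from $1$, then $\overline{\mathcal G}$ is $\mathcal H$ or the excluded group $\mathcal H_0$, and there is nothing to prove.

In the remaining case, each identity $w_n(\lambda t)=\lambda w_n(t)$ on the domain of $\ell$ passes to $h_s$ almost everywhere, and then everywhere by continuity. Letting $t\to0$ for some $\lambda\ne1$ gives $h_s(0)=0$. Hence $h_s\in\overline{\mathcal G}$.

Finally, if $w$ is smooth with compact support in $\mathbb R\setminus\{0\}$, then $\mathrm{id}+\varepsilon w\in\mathcal H_0\cap\mathcal T$ for small $\varepsilon$. So $w\in\operatorname{span}(\mathcal H_0\cap\mathcal T)$. Such functions are dense in $L^2(\varphi)$, which proves the last assertion. ∎
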